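# A Square-Root Law for Chi-Square Denoising: The Limits of Undecimated Filterbanks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squared-magnitude magnetic resonance images are often denoised by applying pointwise nonlinearities in an undecimated filterbank. We determine how well this architecture can perform when all of its filters and nonlinearities are chosen freely. The test image is a blurred disc of known contrast, unknown center, and unknown radius of order $n$, observed on an $n\times n$ grid in noncentral chi-square noise. Every estimator with $J$ channels and continuously differentiable nonlinearities has worst-case total squared error at least of order $\sqrt{n/(J\log n)}$, whereas an unrestricted estimator achieves $O(\log n)$. For every $\delta>0$ and $C_\delta\log n\le J\le n$, an explicit but ill-conditioned filterbank attains this bound to within a factor $O(n^\delta)$. On large mosaics of discs, and for filters no wider than one cell, the lower bound persists when finitely many linear weights are tuned on the image, whether by chi-square unbiased risk estimation or by an oracle.

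## I. Introduction

After rescaling, the squared pixels of a magnitude magnetic resonance (MR) image are independent noncentral chi-square variables. Luisier, Blu, and Wolfe [1] derived a chi-square unbiased risk estimate (CURE) for this model. They used it to tune a linear expansion of thresholds (LET) [2] in an arbitrary undecimated filterbank. Their best results came from their largest filterbank, and they suggested better thresholding rules and image-adaptive dictionaries as routes to further gains. This raises the question of how much any redesign of the filters and rules can deliver for a given number of channels.

Three lines of earlier work bear on this question. The first studies particular representations. At pixel resolution, a smooth edge of length $n$ occupies of order $n$ wavelet coefficients. It occupies of order $\sqrt n$ curvelet coefficients, at the cost of about $\sqrt n$ orientations [3]. Adaptive and multilayer methods aim to exploit further smoothness [4], [5], and the design of shrinkage functions for redundant transforms is examined in [6]. The second line gives lower bounds for particular denoisers, such as linear and median filters [7] or nonlocal means [8], and Cramér–Rao bounds for patch models [9]. The third bounds the noise-free approximation power of sums of ridge functions [10], [11]. We know of no earlier bound on the error at edges, in terms of the number of channels, that leaves both the filters and the nonlinearities arbitrary.

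In this article we prove such a bound and show that its exponent is exact. Let $\mathcal R_J^*$ be the smallest worst-case total squared error achievable with $J$ channels on the disc phantoms of Section III. For every $\delta>0$ and all large $n$,

$$
c\sqrt{\frac{n}{J\log n}}\;\le\;\mathcal R_J^*\;\le\;C_\delta\,n^{\delta}\sqrt{\frac nJ}. \tag{1}
$$

The lower bound holds for all $J\ge1$, and the upper bound for $C_\delta\log n\le J\le n$. Since an unrestricted estimator has error $O(\log n)$, a filterbank needs $n^{1-o(1)}$ channels to compete on a family with only three parameters. In the other direction, $O(\log n)$ channels already reach the curvelet order $\sqrt n$, up to the factor $n^\delta$. Our construction uses the known intensities and severely ill-conditioned filters, which need not be highpass. It serves to establish sharpness and is not a practical algorithm.

The lower bound adapts the van Trees argument [12]. It uses the fact that the Jacobians of a sum of ridge functions lie in a fixed linear space, as exploited for identification in [13], [14]. The remaining ingredients are a dimension count in the spirit of [11] and a circle-overlap estimate of the kind surveyed in [15]. The upper bound borrows the idea of degeneration from algebraic complexity [16], in order to pass many orientations through a bounded number of channels.

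Section II proves a general risk inequality, and Section III derives the lower bound from it. Section IV gives the construction. Section V treats weights tuned on the image, as in CURE-LET.

## II. A Chi-Square Risk Inequality

We observe $\mathbf y\sim\chi^2_K(\mathbf x)$, with $N$ independent components, known $K>0$, and $\mathbf x\in[0,X]^N$. In this section, $c$ and $C$ denote positive constants depending only on $K$ and $X$. One component has density

$$
p_x(y)=p_0(y)\,e^{-x/2}\Lambda_K(xy),\qquad \Lambda_K(u)=\sum_{k\ge0}\frac{(u/4)^k}{k!\,(K/2)_k},
$$

where $p_0(y)\propto y^{K/2-1}e^{-y/2}$ and $(\cdot)_k$ is the rising factorial. Let $\tilde p_x$ be the density with $K+2$ degrees of freedom. Then

$$
\partial_xp_x=-\partial_y\tilde p_x,\qquad \tilde p_x\le\frac yK\,p_x,\qquad |\partial_y\log p_x|+|\partial_y\log\tilde p_x|\le C\Big(1+\frac1y\Big). \tag{2}
$$

The identity follows by differentiating the characteristic function. The inequalities follow from $2K\Lambda_K'=\Lambda_{K+2}\le\Lambda_K$.

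In white Gaussian noise, the mean Jacobian of an estimator both determines its response to the signal and bounds its variance from below. The following lemma recovers this link for chi-square data, after conditioning on an auxiliary variable.

**Lemma 1.** *Let $y\sim\chi^2_K(x)$ with $0\le x\le X$. There exist a random variable $Z$, and functions $\omega>0$ and $\tau\ge0$ of $(x,Z)$, with the following properties.*

1. *Given $Z$, the variable $y$ has a $C^1$ density with compact support in $(0,\infty)$. Its score $s=-\partial_y\log p(y|Z)$ satisfies $E\{s^2|Z\}\le C/\omega^2$.*
2. *$E\{\tau s\,|\,y\}=\partial_x\log p_x(y)$.*
3. *The law of $\omega$ does not depend on $x$, and $E(\tau/\omega)^4\le C$.*

*Proof.* Let $U$ be independent of $y$, with density $\kappa(u)=30(u-1)^2(2-u)^2$ on $[1,2]$, and put $a=yU$. Given $(y,a)$, draw $\beta\in\{0,1\}$ with

$$
\Pr(\beta=1\,|\,y,a)=\frac{K\tilde p_x(y)}{2a\,p_x(y)}\le\frac12 .
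$$

Set $Z=(a,\beta)$, $\tau=2a\beta/K$, and $\omega=H_x(a)^{2/K}$, where $H_x$ is the distribution function of $a$.

The variable $H_x(a)$ is uniform. Since $p_x(y)\asymp y^{K/2-1}$ on $(0,1]$, we also have $\omega\asymp\min(1,a)$. Hence $\tau/\omega\le C(1+a)$, which proves property 3.

The joint density of $(y,a,\beta)$ is $\pi_\beta\,\kappa(a/y)/y$, where $\pi_1=K\tilde p_x/(2a)$ and $\pi_0=p_x-\pi_1\ge p_x/2$. Given $Z$, the density of $y$ therefore has the form

$$
w(y)\,(y-a/2)^2(a-y)^2\quad\text{on }[a/2,a].
$$

By (2), $|(\log w)'|\le C/\ell$, where $\ell=\min(1,a)/4$. On $[a/2,a/2+\ell]$, the product $w(y)(a-y)^2$ varies by a bounded factor. Splitting the integral at $a/2+\ell$ gives $E\{(y-a/2)^{-2}|Z\}\le C/\ell^2$. The other endpoint is treated in the same way, and property 1 follows.

Finally,

$$
p_x(y)\,E\{\tau s|y\}=-\partial_y\int\tilde p_x(y)\,\frac{\kappa(a/y)}{y}\,da=-\partial_y\tilde p_x(y)=\partial_xp_x(y).\qquad\blacksquare
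$$

Now let the image $\mathbf x=\mathbf x(z,t)$ be random, with $z$ and $t$ independent. Assume that $t$ has a $C^1$ density $\varpi$ on a compact interval, vanishing at the endpoints, with finite Fisher information. Assume also that $\mathbf x$ is $C^2$ in $t$ with bounded derivatives, and that $\mathbf v=\partial_t\mathbf x$ has nonnegative entries. Let $\mathbf v'$ be an independent copy of $\mathbf v$.

**Theorem 1.** *Let $\mathbf f:(0,\infty)^N\to\mathbb R^N$ be $C^1$. Suppose that all of its Jacobian matrices lie in one linear space $\mathcal V$ of dimension at most $d$. Then*

$$
E\|\mathbf f(\mathbf y)-\mathbf x\|^2\;\ge\;\frac{c\,\big(E\|\mathbf v\|^2\big)^2}{E\|\partial_t\mathbf v+\mathbf v\,\varpi'/\varpi\|^2+\sqrt{d\,E(\mathbf v^T\mathbf v')^4}}. \tag{3}
$$

*Proof.* Call the left side $\bar{\mathcal R}$, and assume that it is finite. For fixed $(\mathbf y,z)$, the $t$-derivative of $\varpi(t)\,p(\mathbf y|\mathbf x)\,\mathbf v^T(\mathbf f-\mathbf x)$ integrates to zero. Integrating also over $(\mathbf y,z)$ gives

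$$
E\|\mathbf v\|^2=\underbrace{E\{(\partial_t\mathbf v+\mathbf v\varpi'/\varpi)^T(\mathbf f-\mathbf x)\}}_{\rm(I)}+\underbrace{\sum_mE\{\mathbf v^T(\mathbf f-\mathbf x)\,v_m\,\partial_x\log p_{x_m}(y_m)\}}_{\rm(II)}. \tag{4}
$$

All terms are integrable by the Cauchy–Schwarz inequality, which also gives ${\rm(I)}^2\le\bar{\mathcal R}\,E\|\partial_t\mathbf v+\mathbf v\varpi'/\varpi\|^2$.

To bound (II), apply Lemma 1 independently at each pixel, given $(z,t)$. Write

$$
\mathcal Z=(z,t,Z_1,\dots,Z_N),\qquad\boldsymbol\Omega=\mathrm{diag}(\omega_m),\qquad \mathbf A=E\{\partial\mathbf f/\partial\mathbf y\,|\,\mathcal Z\}\in\mathcal V .
$$

Integration by parts shows that column $m$ of $\mathbf A$ equals $E\{(\mathbf f-\mathbf x)s_m|\mathcal Z\}$. Given $\mathcal Z$, the scores $s_m$ are independent and centered. Bessel's inequality and property 1 thus yield, in the Frobenius norm,

$$
E\|\mathbf A\boldsymbol\Omega\|_F^2\le C\bar{\mathcal R}. \tag{5}
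$$

Put $g_m=\tau_m/\omega_m$ and $\mathbf W=\mathbf v(\mathbf g\odot\mathbf v)^T$, where $\odot$ is the entrywise product. Let $\Pi$ be the orthogonal projector onto the matrix space $\mathcal V\boldsymbol\Omega$. By property 2,

$$
{\rm(II)}=\sum_mE\{\mathbf v^T(\mathbf f-\mathbf x)\,v_m\tau_ms_m\}=E\langle\mathbf A\boldsymbol\Omega,\mathbf W\rangle=E\langle\mathbf A\boldsymbol\Omega,\Pi\mathbf W\rangle. \tag{6}
$$

The projector $\Pi$ depends only on $\boldsymbol\Omega$ and has rank at most $d$. Let $\Sigma=E\{\mathbf W\otimes\mathbf W|\boldsymbol\Omega\}$, and let primes refer to a conditionally independent copy of $\mathcal Z$ given $\boldsymbol\Omega$. Then

$$
E\|\Pi\mathbf W\|_F^2=E\,\mathrm{tr}(\Pi\Sigma)\le\sqrt{d\,E\,\mathrm{tr}\,\Sigma^2}=\sqrt{d\,E\langle\mathbf W,\mathbf W'\rangle^2}. \tag{7}
$$

By property 3, $\boldsymbol\Omega$ is independent of $(z,t)$. Hence $(z',t')$ is independent of $\mathcal Z$, and $(z,t)$ is independent of $\mathcal Z'$. In particular, given both parameter pairs, every $g_m$ and $g_m'$ has fourth moment at most $C$. Now

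$$
\langle\mathbf W,\mathbf W'\rangle=(\mathbf v^T\mathbf v')\sum_mv_mv_m'\,g_mg_m',
$$

and $v_mv_m'\ge0$. Minkowski's inequality gives $E\langle\mathbf W,\mathbf W'\rangle^2\le C\,E(\mathbf v^T\mathbf v')^4$. Together with (5)–(7), this shows that ${\rm(II)}^2\le C\bar{\mathcal R}\sqrt{d\,E(\mathbf v^T\mathbf v')^4}$. Substitution in (4) proves (3). $\blacksquare$

## III. A Lower Bound for Undecimated Filterbank Transforms

### A. Estimators and phantoms

Images are now periodic, of size $n\times n$, with $N=n^2$ and $n\ge16$. A *$J$-channel estimator* is a map

$$
\mathbf f(\mathbf y)=\sum_{j=1}^J\mathbf R_j\,\boldsymbol\theta_j(\mathbf D_j\mathbf y,\overline{\mathbf D}_j\mathbf y). \tag{8}
$$

Here $\mathbf R_j$ and $\mathbf D_j$ are arbitrary real circular convolutions, and $\overline{\mathbf D}_j=\mathbf D_j\odot\mathbf D_j$ is the variance filter of [1]. Each $\boldsymbol\theta_j$ acts pointwise through $C^1$ functions, which may depend on the location.

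This is the class of [1, Sec. III], without the convention that all but one of the filters be highpass. Unit-norm analysis filters can be obtained by rescaling. Perfect reconstruction can be obtained by adding one channel whose rule is zero.

Fix a background $x_0\ge0$, a contrast $b>0$, and a point-spread function $\Phi$. We take $\Phi$ to be an even, nonnegative Schwartz function of integral one, with $\hat\Phi$ supported in $|\xi|\le1$. The *phantom* with center $z\in[0,n)^2$ and radius $t\in[n/16,n/8]$ is

$$
x_l=x_0+b\sum_{\nu\in\mathbb Z^2}(1_{B(z,t)}*\Phi)(l+n\nu). \tag{9}
$$

Its entries lie in $[0,x_0+b]$. From here on, constants may depend on $K$, $x_0$, $b$, and $\Phi$. We define

$$
\mathcal R_J^*=\inf_{\mathbf f\text{ of the form (8)}}\ \sup_{z,t}\ E\|\mathbf f(\mathbf y)-\mathbf x\|^2 .
$$

A *random phantom* has $z$ uniform and, independently, $16t/n$ distributed with the density $\kappa$ of Lemma 1.

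### B. Overlap of two edges

**Lemma 2.** *For every phantom, $\|\mathbf v\|^2\asymp n$ and $\|\partial_t\mathbf v\|^2\le Cn$. For two independent random phantoms, $E(\mathbf v^T\mathbf v')^4\le Cn\log n$.*

*Proof.* Let $\sigma_t$ be arc length on the circle of radius $t$ about the origin, so that $v_l=b\sum_\nu(\sigma_t*\Phi)(l-z+n\nu)\ge0$. At periodic distance $r$ from the edge, $v_l+|\partial_tv_l|\le C(1+r)^{-3}$. Each unit interval of distances contains $O(n)$ pixels, which gives both upper bounds. By Poisson summation, $\sum_lv_l=2\pi bt$. Half of this sum is carried by $O(n)$ pixels, so $\|\mathbf v\|^2\ge cn$.

Since $\Phi$ is bandlimited, $\mathbf v^T\mathbf v'$ is the value at $z-z'$ of the periodization of $b^2\sigma_t*\sigma_{t'}*\Phi*\Phi$. Put $\Delta=|t-t'|$ and $T=t+t'$, so that $T-\Delta\ge n/8$. The measure $\sigma_t*\sigma_{t'}$ is carried by the radii $\Delta<r<T$, where its density is

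$$
\frac{4tt'}{\sqrt{(r^2-\Delta^2)(T^2-r^2)}}\le\frac{Cn}{\sqrt{r^2-\Delta^2}}+\frac{C\sqrt n}{\sqrt{T-r}} .
$$

Let $\Gamma=\sigma_t*\sigma_{t'}*1_{B(0,1)}$. It vanishes for $r>T+1$, where $T+1<n/2$. Integrating the last bound over unit discs gives

$$
\Gamma\le\frac{Cn}{\sqrt{(1+|r-\Delta|)(1+r+\Delta)}}+\frac{C\sqrt n}{\sqrt{1+|T-r|}} .
$$

In polar coordinates, this yields $\int\Gamma^4\le Cn^4/(1+\Delta)$.

Moreover, $\Phi*\Phi\le1_{B(0,1)}*\Psi$, where $\Psi(u)=\max_{B(u,1)}\Phi*\Phi$ is integrable. By Young's inequality on the torus, the mean of $(\mathbf v^T\mathbf v')^4$ over the centers is at most $Cn^2/(1+\Delta)$. Finally, $\varpi\le C/n$ implies $E(1+\Delta)^{-1}\le C(\log n)/n$. $\blacksquare$

### C. The bound

**Theorem 2.** *Let $\mathbf f$ be $C^1$, and suppose that its Jacobians span a space of dimension at most $PN$, with $P\ge1$. For a random phantom,*

$$
E\|\mathbf f(\mathbf y)-\mathbf x\|^2\ge c\sqrt{\frac{n}{P\log n}} .
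$$

*In particular, $\mathcal R_J^*\ge c\sqrt{n/(J\log n)}$ for all $J\ge1$.*

*Proof.* By Lemma 2, the numerator of (3) is at least $cn^2$. The denominator is at most $Cn+C\sqrt{Pn^3\log n}$. This proves the first claim.

For (8), let $\mathbf r_{j,l}$ be column $l$ of $\mathbf R_j$, and let $\mathbf d_{j,l}^T$ and $\bar{\mathbf d}_{j,l}^T$ be row $l$ of $\mathbf D_j$ and $\overline{\mathbf D}_j$. Every Jacobian is a linear combination of the $2JN$ fixed matrices $\mathbf r_{j,l}\mathbf d_{j,l}^T$ and $\mathbf r_{j,l}\bar{\mathbf d}_{j,l}^T$. We may therefore take $P=2J$. $\blacksquare$

The proof uses no frame bounds, Lipschitz constants, or shift invariance. It also covers joint inter-/intra-scale rules: if each of $JN$ synthesis coefficients is a $C^1$ function of $m$ linear measurements, then $P=mJ$.

For comparison, we bound the error of an unrestricted estimator. The entries of $\boldsymbol\varepsilon=\mathbf y-\mathbf x-K\mathbf 1$ are independent, centered, and uniformly subexponential. Bernstein's inequality states that

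$$
\Pr\big\{|\mathbf d^T\boldsymbol\varepsilon|>C(\|\mathbf d\|\sqrt u+\|\mathbf d\|_\infty u)\big\}\le2e^{-u},\qquad u>0. \tag{10}
$$

**Proposition 1.** *There is an estimator with $\sup_{z,t}E\|\hat{\mathbf x}-\mathbf x\|^2\le C\log n$.*

*Proof.* A grid of $n^{O(1)}$ parameter values contains, for each $\mathbf x$, a phantom $\mathbf x^*$ with $\|\mathbf x^*-\mathbf x\|\le1$. Let $\hat{\mathbf x}$ be the grid phantom nearest to $\mathbf y-K\mathbf 1$. Then $\|\hat{\mathbf x}-\mathbf x\|^2\le1+2\boldsymbol\varepsilon^T(\hat{\mathbf x}-\mathbf x^*)$. By (10) and a union bound, $\|\hat{\mathbf x}-\mathbf x\|^2\le C(u+\log n)$ with probability at least $1-e^{-u}$. Integrating over $u$ gives the claim. $\blacksquare$

## IV. A Matching Construction via Cone Multiplexing

**Theorem 3.** *For every $\delta>0$ there is a constant $C_\delta$ such that, for all large $n$ and $C_\delta\log n\le J\le n$,*

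$$
\mathcal R_J^*\le C_\delta\,n^\delta\sqrt{n/J}.
$$

*The rules may be taken smooth, independent of the location, and independent of $\overline{\mathbf D}_j\mathbf y$.*

The proof occupies this section. We build a directional estimator from complex polynomials, bound its risk, and then merge its orientations. Frequencies $\xi$ range over $\frac{2\pi}n\mathbb Z^2\cap[-\pi,\pi)^2$, and powers of images are taken pointwise.

### A. Merging orientations

Let $e_1,\dots,e_q$ be distinct unit vectors, with $q\ge2$. Define

$$
h(\xi)=\max_j\xi\cdot e_j,\qquad \mathcal C_j=\{\xi:\ \xi\cdot e_j>\xi\cdot e_{j'}\text{ for all }j'\ne j\}.
$$

Let $\mathbf E_\mu$ be the filter with response $\exp(-\mu h(\xi))$.

**Lemma 3.** *Let $m\ge1$. Let $\mathbf U_j$ and $\mathbf V_j$ be complex filters with responses supported in $\mathcal C_j\cap\{|\xi|\le2\}$ and $\mathcal C_j\cap\{|\xi|\le1/m\}$, respectively. Put $\mathbf U=\sum_j\mathbf U_j$ and $\mathbf V=\sum_j\mathbf V_j$. Then, coefficientwise as polynomials in $\mathbf y$,*

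$$
\lim_{\mu\to\infty}\mathbf E_\mu^{-1}\big[(\mathbf E_\mu\mathbf U\mathbf y)\odot(\mathbf E_\mu\mathbf V\mathbf y)^m\big]=\sum_{j=1}^q(\mathbf U_j\mathbf y)\odot(\mathbf V_j\mathbf y)^m. \tag{11}
$$

*Proof.* Expand the product over frequency tuples $(\xi_0,\dots,\xi_m)$. Their sums have length at most $3<\pi$, so there is no aliasing. Each tuple receives the weight

$$
\exp\Big(-\mu\Big[\sum_ih(\xi_i)-h\Big(\sum_i\xi_i\Big)\Big]\Big).
$$

If all the $\xi_i$ lie in one cone, the bracket vanishes. Otherwise, let $e_j$ attain the maximum defining $h(\sum_i\xi_i)$. Some $\xi_i$ lies in a cone other than $\mathcal C_j$, so $\sum_i\xi_i\cdot e_j<\sum_ih(\xi_i)$. The weight then tends to zero. $\blacksquare$

Ordinary thresholding depends on the modulus of a coefficient and is not covered by (11). We replace it by a polynomial mask, computed from a lower frequency band in the same direction.

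### B. A directional polynomial estimator

Set $\epsilon=\min(\delta,1)/20$, $M=n^\epsilon$, and $k=\lceil12/\epsilon\rceil$. Constants may now depend on $\delta$, and *negligible* means $O(n^{-10})$. The mask is

$$
\Theta(u)=1-(1-u^{8k})^k .
$$

It equals $O(n^{-12})$ when $u=O(1/M)$. It equals $1+O(n^{-12})$ when $u$ is within $O(1/M)$ of an eighth root of unity.

*Reference radii.* The mean of $\mathbf x$ is $x_0+b\pi t^2/N$. Hence there is a smooth, $Cn$-Lipschitz function $\hat t$ of the image mean $\bar y$, with values in $[n/32,n/4]$, that equals $t$ when $\bar y=E\bar y$. Fix a smooth $\eta\ge0$, supported in $[-1,1]$, whose integer translates sum to one. We use one of two modes.

- **Mode I.** Here $\rho=n$. There is one reference radius $t_0=0$, with weight $\psi_0=1$.
- **Mode II.** Here $M\le\rho\le n/M^4$. The reference radii $t_0$ are the multiples of $\rho$ in $[0,n/2]$, with weights $\psi_{t_0}=\eta((\hat t-t_0)/\rho)$.

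*Frequency tiles.* Let $w_0$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. Let $\lambda$ run over the powers of two in $[M^8/n,1]$, and let $\mathbf L$ be the lowpass filter with response $w_0(2|\xi|/\lambda_{\min})$.

At scale $\lambda$, take $Q$ equally spaced unit vectors $e$, where $Q$ is the least multiple of four exceeding $\max(100,\sqrt{\lambda\rho})$. Put $\alpha=2\pi/Q$ and

$$
\chi(\xi)=\big[w_0(|\xi|/\lambda)-w_0(2|\xi|/\lambda)\big]\,\eta\big(\angle(\xi,e)/\alpha\big).
$$

These tiles and the lowpass response sum to one on $|\xi|\le1$. Write $\lambda'=\lambda/M^2$. Our choices give

$$
\rho\lambda\alpha^2\le C,\qquad n\lambda'\alpha\ge cM^2,\qquad\text{and, in Mode II,}\quad n\lambda'\alpha^2\ge cM^2. \tag{12}
$$

By the second inequality, the lattice sum $S=\sum_\xi\chi(M^2\xi)$ is of order $N\lambda'^2\alpha$.

*The estimator.* Let $\mathbf T_{t_0}$ be the unitary filter with response $\exp(-it_0|\xi|)$. For each tile and reference radius, define

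$$
F=\mathbf T_{t_0}\mathbf U_\chi\mathbf y,\qquad G=\hat t^{-1/2}\,\mathbf T_{t_0}\mathbf V_\chi\mathbf y,
$$

where $\mathbf U_\chi$ and $\mathbf V_\chi$ have responses $\chi(\xi)$ and $N\chi(M^2\xi)|\xi|^{3/2}/(b\sqrt{2\pi}\,S)$. With $\varsigma=1$ in Mode I and $\varsigma=2$ in Mode II, set

$$
\mathbf f^*(\mathbf y)=\mathbf L\mathbf y-K\mathbf 1+\varsigma\,\mathrm{Re}\sum_{t_0}\psi_{t_0}\,\mathbf T_{t_0}^{-1}\sum_\chi F\odot\Theta(G). \tag{13}
$$

### C. Risk of the directional estimator

**Lemma 4.** *In either mode, for large $n$, $\sup_{z,t}E\|\mathbf f^*(\mathbf y)-\mathbf x\|^2\le CM^{16}\sqrt\rho$.*

*Proof.* The Fourier transform of a centered disc is $2\pi t\,\mathrm J_1(t|\xi|)/|\xi|$. We use Hankel's integral for the Bessel function [17, Ch. VII]. On the tiles and their low-frequency copies, it splits the discrete Fourier transform of $\mathbf x$ as $\hat x^++\hat x^-$, where

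$$
\hat x^\pm(\xi)=b\sqrt{2\pi t}\;\hat\Phi(\xi)\,|\xi|^{-3/2}\,\gamma_\pm(t|\xi|)\exp(\pm it|\xi|-i\xi\cdot z),
$$

$$
\gamma_\pm(r)=\frac{2\exp(\mp3\pi i/4)}{\sqrt\pi}\int_0^\infty \exp(-u)\sqrt{u\Big(1\pm\frac{iu}{2r}\Big)}\,du .
$$

For $r\ge1$, we have $\gamma_\pm(r)=\exp(\mp3\pi i/4)+O(1/r)$ and $|\gamma_\pm^{(j)}(r)|\le C_jr^{-j}$.

Write $F=F^++F^-+F^\varepsilon$ for the two signal parts and the noise part, and similarly for $G$. In particular,

$$
G^\pm_l=\sqrt{\frac t{\hat t}}\;\frac1S\sum_\xi\chi(M^2\xi)\,\hat\Phi(\xi)\,\gamma_\pm(t|\xi|)\exp\big(i\xi\cdot(l-z)+i(\pm t-t_0)|\xi|\big). \tag{14}
$$

*Noise.* The impulse response of $\mathbf U_\chi$ has squared norm $O(\lambda^2\alpha)$. That of $\mathbf V_\chi$ has squared norm $O(\lambda'/\alpha)=O(\sqrt n)$. By (10), outside an event of probability $n^C\exp(-cM)$,

$$
|\hat t-t|\le M,\qquad|F_l^\varepsilon|\le M\lambda\sqrt\alpha,\qquad|G_l^\varepsilon|\le1/M \tag{15}
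$$

for all tiles, reference radii, and pixels. The exceptional event contributes negligibly to the risk, because $\|\mathbf f^*\|$ is bounded by a polynomial of fixed degree in $n$ and $\|\mathbf y\|$.

Assume (15), and fix $t_0$ with $\psi_{t_0}\ne0$. Then $|t-t_0|\le2\rho$ and $n/16\le t+t_0\le n/3$. Also, $|G^\pm|\le2$ and $|F^\pm|\le n^2$ everywhere.

*Localization.* Put $l^+=z-(t-t_0)e$. Let $r_l$ be the minimum of $\lambda(|u\cdot e|+\alpha|u\cdot e^\perp|)$ over $u\in l-l^++n\mathbb Z^2$. We claim the following.

- (a) $F_l^+$ is negligible for $r_l\ge M$, and $G_l^+$ is negligible for $r_l\ge M^3$.
- (b) $G_l^+=\exp(-3\pi i/4)+O(1/M)$ for $r_l\le M$.
- (c) $F_l^-$ and $G_l^-$ are negligible for $r_l\le M^3$.
- (d) In Mode II, $G^-=O(1/M)$ everywhere.

By Poisson summation, each signal part is a sum of Fourier integrals evaluated at $l+n\nu$, with $\nu\in\mathbb Z^2$. For $F^+$, substitute $\xi=\lambda(\zeta_1e+\alpha\zeta_2e^\perp)$. The amplitude is then supported where $\zeta_1\asymp1$ and $|\zeta_2|\le C$. Apart from a factor polynomial in $n$, it has bounded derivatives of each order. The phase is

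$$
\xi\cdot(l+n\nu-l^+)+(t-t_0)\lambda\alpha^2\,\varphi(\zeta),\qquad\varphi(\zeta)=\frac{\zeta_2^2}{\zeta_1+\sqrt{\zeta_1^2+\alpha^2\zeta_2^2}} .
$$

By (12), its second term also has bounded derivatives. The integral therefore decays faster than any power of the rescaled distance to $l^+$. The periods are at least unit distance apart after rescaling, so this decay survives summation over $\nu$. The same argument applies to $G^+$ with $\lambda'$ in place of $\lambda$, which proves (a).

For (b), the weights $\chi(M^2\xi)/S$ in (14) are nonnegative and sum to one. When $r_l\le M$, every phase is $O(1/M)$ modulo $2\pi$. The remaining factors have product $\exp(-3\pi i/4)+O(1/M)$.

For (c), choose the representative of $l$ with $|l-l^+|\le Cn/M$. The $\xi$-gradient of the phase is

$$
l+n\nu-z-(t+t_0)\,\xi/|\xi| .
$$

It differs from $n\nu-2te$ by at most $n\alpha/3+Cn/M$. Since $n/8\le2t\le n/4$ and $\alpha\le2\pi/100$, its length is at least $cn(1+|\nu|)$. The amplitudes vary on scales no smaller than $\lambda'\alpha$, and the derivatives of the phase of order $j\ge2$ are $O(n\lambda'^{\,1-j})$. By (12), each integration by parts gains a factor $C/(M^2(1+|\nu|))$. This proves (c).

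For (d), the same argument discards the periods with $|l+n\nu-z|\ge n$, leaving $O(1)$ integrals. Rescale these with $\lambda'$, so that their amplitudes have bounded derivatives. Since $\partial^2\varphi/\partial\zeta_2^2\ge c$, the second $\zeta_2$-derivative of the phase has modulus at least $cn\lambda'\alpha^2\ge cM^2$. Van der Corput's lemma [18, Ch. VIII] states that $|\phi''|\ge A$ on an interval implies $|\int g\exp(i\phi)|\le CA^{-1/2}(\|g\|_\infty+\|g'\|_1)$. This proves (d).

*Error on one tile.* In Mode II, claims (a)–(d) and (15) show that $\Theta(G)$ is bounded everywhere. It equals $1+O(n^{-12})$ where $r_l\le M$, and $O(n^{-12})$ where $r_l\ge M^3$. Thus $F^+\odot(\Theta(G)-1)$ and $F^-\odot\Theta(G)$ are negligible everywhere. The region $r_l\le M^3$ contains $O(M^6/(\lambda^2\alpha))$ pixels, so (15) gives

$$
\|F\odot\Theta(G)-F^+\|^2\le CM^8 .
$$

In Mode I, claims (a)–(c) also hold with the signs exchanged and $l^-=z+te$ in place of $l^+$. Both numbers $\exp(\pm3\pi i/4)$ are eighth roots of unity. The mask therefore retains both signal parts, and $\|F\odot\Theta(G)-F^+-F^-\|^2\le CM^8$.

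*Summation.* For large $n$ there is no aliasing, and each tile error has its spectrum in the convex cone of that tile. At a given scale, these cones overlap at most three times. The total squared error at that scale is thus at most $CQM^8\le CM^8\sqrt\rho$. There are $O(\log n)$ scales, each $\mathbf T_{t_0}$ is unitary, and the weights $\psi_{t_0}$ form a convex combination.

Since $\hat x^-(\xi)=\overline{\hat x^+(-\xi)}$, the retained signal parts in (13) add up to $\mathbf x-\mathbf L\mathbf x$ in either mode. Finally, $\mathbf L$ passes $O(M^{16})$ frequencies, so $E\|\mathbf L\boldsymbol\varepsilon\|^2\le CM^{16}$. The risk is at most $CM^8\sqrt\rho\,\log^2n+CM^{16}$, which proves the lemma. $\blacksquare$

### D. Implementation

*Proof of Theorem 3.* Fix a reference radius and a scale. Split the $Q$ directions into four families according to their index modulo four. Within a family, the cones $\mathcal C_j$ have half-angle $2\alpha$, so they contain the corresponding tiles. For large $n$, Lemma 3 applies to every monomial of $\Theta$, since its degree is $m\le8k^2$.

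The contribution of one family and one monomial to (13) is therefore a limit of terms

$$
\mathrm{Re}\;\mathbf R\big[\phi(\bar y)\,\mathbf w_1\odot\mathbf w_2^{\,m}\big].
$$

Here $\mathbf R$ is a complex filter, $\mathbf w_1$ and $\mathbf w_2$ are outputs of complex filters, and $\phi=\psi_{t_0}\hat t^{-m/2}$ is smooth, bounded, and Lipschitz.

Homogeneous polynomials of degree $m+1$ in four real variables are spanned by finitely many powers of real linear forms. Each term above is thus a sum of $O(1)$ terms $\mathbf R'[\phi(\bar y)\mathbf w^{m+1}]$, in which all filters are real. Choose $\Psi$ with $\Psi^{(m+1)}=\phi$. As $u\downarrow0$,

$$
u^{-m-1}\sum_{j=0}^{m+1}(-1)^{m+1-j}\binom{m+1}{j}\Psi(\bar y+juw_l)=\phi(\bar y)\,w_l^{m+1}+O(u|w_l|^{m+2}).
$$

Since $\bar y\mathbf 1+ju\mathbf w$ is the output of a single real filter, each summand on the left is a channel of the form (8).

For fixed $n$, all moments of $\mathbf y$ are bounded uniformly over phantoms. We may therefore choose $\mu$ large, and then $u$ small, so that the resulting estimator satisfies $\sup_{z,t}E\|\mathbf f-\mathbf f^*\|^2\le1$. Including the lowpass term, it has at most $C_1(n/\rho)\log n$ channels, for some $C_1\ge1$.

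Given $C_1\log n\le J\le n$, put $\rho_0=C_1(n/J)\log n$. If $\rho_0\le n/M^4$, use Mode II with $\rho=\max(\rho_0,M)$. Otherwise use Mode I. In both cases there are at most $J$ channels, and $\rho\le M^4\rho_0$. By Lemma 4, the risk is at most $CM^{18}\sqrt{\rho_0}\le C_\delta n^\delta\sqrt{n/J}$. $\blacksquare$

## V. Application to CURE-LET Denoising

A CURE-LET estimate has the form $\sum_{i=1}^Ia_i\mathbf f_i(\mathbf y)$, with weights computed from the whole image. Such weights can enlarge the space of Jacobians, so Theorem 2 does not apply directly. We now show that they do not remove the obstruction when the image contains many objects.

Form a periodic mosaic of $L\times L$ independent random phantoms, each of size $n\times n$. Fix $J$ channels whose filters are supported in $n\times n$ squares. Let $\mathbf f_1,\dots,\mathbf f_I$ be estimators of the form (8) on these channels, with fixed, location-independent $C^1$ rules of polynomial growth.

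**Corollary 1.** *As $L\to\infty$ with everything else fixed, the following holds with probability tending to one:*

$$
\min_{\mathbf a\in\mathbb R^I}\ \frac1{L^2N}\Big\|\sum_{i=1}^Ia_i\mathbf f_i(\mathbf y)-\mathbf x\Big\|^2\ \ge\ \frac{c}{n^{3/2}\sqrt{J\log n}} .
$$

*The constant $c$ does not depend on $I$, the filters, or the rules.*

*Proof.* Fix $\mathbf a$ and one cell, and condition on the data outside that cell. At most $4N$ locations per channel depend on the data inside it. The output on the cell therefore satisfies the hypothesis of Theorem 2 with $P=8J$. Its expected squared error is at least $B=c\sqrt{n/(J\log n)}$.

Let $\mathbf G_L$ be $L^{-2}$ times the Gram matrix of $\mathbf f_1(\mathbf y),\dots,\mathbf f_I(\mathbf y),\mathbf x$. For large $L$, its mean $\mathbf G$ does not depend on $L$. We have shown that $\tilde{\mathbf a}^T\mathbf G\tilde{\mathbf a}\ge B$ for every $\tilde{\mathbf a}=(\mathbf a,-1)$.

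The entries of $\mathbf G_L$ are averages of stationary, finitely dependent variables with finite variance. Hence $\mathbf G_L\to\mathbf G$ in probability. Since $\mathbf G_L$ is positive semidefinite, $\ker\mathbf G\subset\ker\mathbf G_L$ almost surely. It follows that $\mathbf G_L\succeq\mathbf G/2$ with probability tending to one. On this event, $\tilde{\mathbf a}^T\mathbf G_L\tilde{\mathbf a}\ge B/2$ for all $\mathbf a$ simultaneously. Division by $N$ completes the proof. $\blacksquare$

Applying Proposition 1 cell by cell gives a mean-squared error of $O(n^{-2}\log n)$. On these mosaics, every such expansion therefore loses a factor of at least $c\sqrt{n/J}\,/\log^{3/2}n$, even with oracle weights. This comparison concerns the error in $\mathbf x$, which is the quantity estimated by CURE. It does not cover the final clipping and square root used to display a magnitude image.

## VI. Conclusion

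We have shown that the optimal error of a $J$-channel undecimated filterbank on disc phantoms in chi-square noise is $\sqrt{n/J}$, up to a factor $O(n^\delta)$, throughout the range $C_\delta\log n\le J\le n$. Neither better filters nor better pointwise $C^1$ rules can improve this exponent. On large mosaics, with filters confined to the size of a cell, tuning finitely many linear weights cannot improve it either.

The results are asymptotic, and we have not evaluated the constants at clinical image sizes. Whether well-conditioned filterbanks can attain the same exponent remains open.

## References

[1] F. Luisier, T. Blu, and P. J. Wolfe, "A CURE for noisy magnetic resonance images: Chi-square unbiased risk estimation," *IEEE Trans. Image Process.*, vol. 21, no. 8, 2012; arXiv:1106.2848.

[2] T. Blu and F. Luisier, "The SURE-LET approach to image denoising," *IEEE Trans. Image Process.*, vol. 16, no. 11, 2007.

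[3] E. J. Candès and D. L. Donoho, "New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities," *Comm. Pure Appl. Math.*, vol. 57, 2004.

[4] E. Le Pennec and S. Mallat, "Sparse geometric image representations with bandelets," *IEEE Trans. Image Process.*, vol. 14, 2005.

[5] N. Cuvelle-Magar and S. Mallat, "Beyond sparse denoising in frames: Minimax estimation with a scattering transform," arXiv:2510.19612, 2025.

[6] Y. Hel-Or and G. Ben-Artzi, "The role of redundant bases and shrinkage functions in image denoising," arXiv:2004.10306, 2020.

[7] E. Arias-Castro and D. L. Donoho, "Does median filtering truly preserve edges better than linear filtering?" *Ann. Statist.*, vol. 37, 2009.

[8] A. Maleki, M. Narayan, and R. G. Baraniuk, "Suboptimality of nonlocal means for images with sharp edges," *Appl. Comput. Harmon. Anal.*, vol. 33, 2012.

[9] P. Chatterjee and P. Milanfar, "Is denoising dead?" *IEEE Trans. Image Process.*, vol. 19, 2010.

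[10] V. E. Maiorov, "On best approximation by ridge functions," *J. Approx. Theory*, vol. 99, 1999.

[11] A. Daniely, "Depth separation for neural networks," in *Proc. COLT*, 2017.

[12] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[13] P. Dreesen, M. Ishteva, and J. Schoukens, "Decoupling multivariate polynomials using first-order information and tensor decompositions," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[14] M. Janzamin, H. Sedghi, and A. Anandkumar, "Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods," arXiv:1506.08473, 2015.

[15] T. Wolff, "Recent work connected with the Kakeya problem," in *Prospects in Mathematics*, Amer. Math. Soc., 1999.

[16] V. Strassen, "Relative bilinear complexity and matrix multiplication," *J. Reine Angew. Math.*, vol. 375/376, 1987.

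[17] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press, 1944.

[18] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton Univ. Press, 1993.
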